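# Doubly Robust Estimation of Local Average Treatment Effects Without First-Stage Models: A Converse and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Standard doubly robust estimators of the local average treatment effect (LATE) pair a model for the instrument propensity score with two outcome regressions and two first-stage regressions. We ask how far the second requirement can be weakened if estimation is to be uniformly consistent. We assume a bounded outcome, a covariate density bounded above and below on a cube, and a propensity score in $[\varepsilon,1-\varepsilon]$. Our first result is a converse for finitely supported outcomes. Consider any model of the conditional distribution given the covariates that leaves the propensity score free, in a sense that includes an interiority condition. If it can be paired with a logit, it must determine the two regressions of $Y-\tau W$, where $Y$ is the outcome, $W$ the treatment, and $\tau$ the LATE. Our second result concerns the case where these two regressions are sufficiently smooth and the first stage is unrestricted. Uniform $\sqrt N$ estimation is then possible if and only if the lower bound on the share of compliers exceeds
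$$\kappa^*=\frac{(1-\varepsilon)(1-2\varepsilon)}{(1-2\varepsilon+\sqrt\varepsilon)^2}.$$
Below this value, which is 0.58 when $\varepsilon=0.1$, no estimator is uniformly consistent. Smoothness of either one of the first-stage regressions removes the threshold.

## 1 Introduction

Since Imbens and Angrist (1994), instrumental variables (IV) estimates have commonly been read as average effects for compliers. When the instrument $Z$ is valid only given covariates $X$, this local average treatment effect (LATE) is a ratio of two adjusted contrasts, one for the outcome $Y$ and one for the treatment $W$ (Tan, 2006; Frölich, 2007). Słoczyński, Uysal and Wooldridge (2022) [SUW (2022)] estimate both contrasts by weighted quasi-likelihood. Their estimator is doubly robust (DR). It is consistent if the model for the instrument propensity score, typically a logit, is correct. It is also consistent if four regression models are correct, those for $Y$ and $W$ at each value of $Z$.

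The second condition asks for more than the textbook linear IV model, in which the first stage need not be specified correctly. It is known that a DR moment condition requires only a model for $Y-\tau W$, where $\tau$ is the effect of interest, provided the resulting equation identifies $\tau$ (Robins, 1994; Okui et al., 2012; Ogburn, Rotnitzky and Robins, 2015). This leaves two questions. Could some quite different model replace the four regressions? And can the first-stage models really be dropped when the instrument is strong?

Earlier work on the limits of double robustness addresses other questions. Robins and Rotnitzky (2001) and Ying (2024) study the existence of DR estimating functions for a given parameterization. Rotnitzky, Smucler and Robins (2021) characterize the parameters whose bias has a product form. Wang et al. (2021) construct one coherent parameterization of the binary IV model, and Blandhol et al. (2022) give necessary conditions for two-stage least squares to have a causal interpretation. Closest in method are Robins and Ritov (1997) and Shah and Peters (2020), who show that arbitrary dependence on a continuous covariate can imitate an unobserved confounder. We borrow their device. To our knowledge, neither a converse that ranges over working models for LATE nor a threshold for dropping the first stage has been obtained before.

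This paper answers both questions for uniformly consistent estimation. Section 2 gives the setting: a bounded outcome, $d$ continuously distributed covariates, a propensity score in $[\varepsilon,1-\varepsilon]$, and a complier share of at least $\kappa$.

Section 3 proves the converse for finitely supported outcomes. A specification that leaves the propensity score free can be paired with the logit if and only if it determines $\tau$ and the two regressions of $Y-\tau W$. The specification need not be convex or defined by moment conditions, and the estimator is arbitrary. The difficulty is that biases in the numerator and denominator can cancel. We give an example in which they do, and show that the slope coefficients of the logit rule out every such escape.

Section 4 contains the main result. Suppose the two regressions have more than $2d$ bounded derivatives and nothing is assumed about the form of the first stage. For $\kappa>\kappa^*$ we construct a DR estimator that is uniformly $\sqrt N$-consistent. Its error has the optimal order $1/[(\kappa-\kappa^*)\sqrt N]$ near the threshold. At $\kappa^*$ the $\sqrt N$ rate is lost, and below $\kappa^*$ uniform consistency is lost. This is not a weak instrument problem, since it can occur when most of the population complies. A rough propensity score can offer the instrument mainly to never-takers and withhold it from always-takers, which hides the first stage in any finite sample. One smooth first-stage regression prevents this. Thus three regressions always suffice, and the two regressions of $Y-\tau W$ suffice exactly above $\kappa^*$.

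Section 5 turns to the effect on the treated under one-sided noncompliance. There, the outcome model in SUW (2022) cannot be weakened, and the guarantees of the two estimators in their Hausman test cannot be combined. Section 6 concludes.

## 2 Setting and a Pooling Lemma

We observe $N$ independent copies of $(X,Z,W,Y)$, where $Z$ and $W$ are binary and $X$ is a row vector. Write
$$\eta(x)=\mathbb P(Z=1|X=x),\qquad \mu_z(x)=\mathbb E(Y|X=x,Z=z),\qquad \rho_z(x)=\mathbb E(W|X=x,Z=z).$$
Let $p_1=\eta$, $p_0=1-\eta$, and $v_z=(\mu_z,\rho_z)'$. Fix $0<\varepsilon<1/2$ and $0<\kappa<1$.

**Assumption 1 (Valid Instrument).** $W=W(Z)$, $Y=Y(W)$, $W(1)\ge W(0)$, and $[Y(0),Y(1),W(0),W(1)]\perp Z\mid X$. $\square$

**Assumption 2 (Overlap and Compliers).** $\varepsilon\le\eta(X)\le1-\varepsilon$, and $\pi\equiv\mathbb P[W(1)>W(0)]\ge\kappa$. $\square$

**Assumption 3 (Supports).** $X$ has a fixed distribution $\nu$ on $[0,1]^d$ whose density lies between two positive constants. The potential outcomes take values in a fixed Borel set $\mathcal Y$ with $\{0,1\}\subset\mathcal Y\subset[0,1]$. $\square$

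Let $\mathcal P$ be the resulting class of distributions of the observed data. Our lower bounds allow $\nu$ to be known, while our estimators do not use it. By Frölich (2007, Theorem 1),
$$\tau(P)=\frac{\int(\mu_1-\mu_0)\,d\nu}{\int(\rho_1-\rho_0)\,d\nu}\tag{1}$$
is the LATE, and the denominator equals $\pi$.

For finite $\mathcal Y$, write $P_z(y,w|x)=\mathbb P(Y=y,W=w|X=x,Z=z)$. A distribution can be generated under Assumption 1 if and only if, for all $y$ and almost all $x$,
$$P_1(y,1|x)\ge P_0(y,1|x),\qquad P_0(y,0|x)\ge P_1(y,0|x)\tag{2}$$
(Balke and Pearl, 1997; Kitagawa, 2015). For sufficiency, assign the two right-hand sides to always-takers and never-takers, and the two differences to compliers.

Let $\mathcal L\subset\mathcal P$ be the logit model, in which $\eta(x)=\Lambda(\gamma_0+x\gamma_1)$ for some $\gamma$. Assumption 2 bounds these coefficients.

An estimator is *uniformly consistent* on $\mathcal Q\subset\mathcal P$ if $\sup_{P\in\mathcal Q}P^N(|\hat\tau-\tau(P)|>t)\to0$ for every $t>0$. Uniformity is what gives working models a role, because nonparametric estimators are consistent at each fixed $P$. We also use the minimax error
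$$e_N(\mathcal Q)=\inf\Big\{t>0:\ \sup_{P\in\mathcal Q}P^N(|\hat\tau-\tau(P)|>t)\le\tfrac14\ \text{ for some }\hat\tau\Big\}.$$

Let $P^1,\dots,P^J$ be distributions with $X\sim\nu$. A *patchwork* of them has conditional distribution $P^{j(x)}(\cdot|x)$ for some measurable function $j(x)$. Given measurable weights $\lambda_j(x)\ge0$ that sum to one, the *pooled distribution* $\bar P$ has conditional distribution $\sum_j\lambda_j(x)P^j(\cdot|x)$. The next lemma is a version of the device in Robins and Ritov (1997).

**Lemma 1 (Pooling).** *Let $f_1,\dots,f_J$ be bounded vector-valued functions of $x$. For every $N$, every event $E$ determined by the sample, and every $\delta>0$,*
$$\bar P^N(E)\le\sup_Q Q^N(E),$$
*where $Q$ ranges over the patchworks with $\big|\int f_{j(x)}(x)\,d\nu-\int\sum_j\lambda_jf_j\,d\nu\big|\le\delta$.*

*Proof.* Partition $[0,1]^d$ into cubes of probability at most $h$, and attach independent uniform random variables to the cubes. Define $j(x)$ by applying the quantile function of $\lambda(x)$ to the variable attached to the cube containing $x$.

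If $X_1,\dots,X_N$ fall in different cubes, the $j(X_i)$ are conditionally independent with distributions $\lambda(X_i)$. The expectation of $Q^N(E)$ is therefore within $N^2h$ of $\bar P^N(E)$. Also, $\int f_{j(x)}(x)\,d\nu$ has mean $\int\sum_j\lambda_jf_j\,d\nu$ and variance $O(h)$, because different cubes contribute independently. Apply Chebyshev's inequality and let $h\to0$. $\blacksquare$

Each pooling has two vectors of contrasts:
$$D=\int\sum_j\lambda_j(v_1^j-v_0^j)\,d\nu,\qquad T=\int(\bar v_1-\bar v_0)\,d\nu .\tag{3}$$
We denote their coordinates by superscripts $Y$ and $W$. The patchworks in Lemma 1 can be taken to have LATE close to $D^Y/D^W$, while formula (1) applied to $\bar P$ gives $T^Y/T^W$.

## 3 Models That Permit Doubly Robust Estimation of LATE

In this section $\mathcal Y$ is finite. Call $\mathcal M\subset\mathcal P$ a *specification* if it contains every patchwork of its members that lies in $\mathcal P$. Any set of the form
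$$\{P\in\mathcal P:\ P(\cdot|x)\in S(x)\text{ for almost all }x\}$$
is a specification, whatever the sets $S(x)$. A working model is a union of specifications, one for each value of its parameters.

Call a pooling *interior* if $D^W>\kappa$, $T^W>\kappa$, and $\bar P$ satisfies (2) with slack bounded away from zero. Interiority survives uniformly small changes in the weights, including a small weight on one more member of $\mathcal M$.

**Assumption 4 (Free Propensity Score).** There are $P^+,P^-\in\mathcal M$ and a constant $e$ with $\sup\eta^-<e<\inf\eta^+$, such that the pooling of $P^+$ and $P^-$ with propensity score $e$ is interior. $\square$

Suppose $\mathcal M$ restricts only the distribution of $(Y,W)$ given $(X,Z)$. Then Assumption 4 holds as soon as $\mathcal M$ has one interior member, meaning one with $\pi>\kappa$ and uniform slack in (2). The assumption also covers specifications that link the regressions to $\eta$. Some such condition is needed, since one can always add further models for the propensity score itself (Han and Wang, 2013).

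**Theorem 1 (Converse for LATE).** *Let $\mathcal Y$ be finite, and let $\mathcal M$ be a specification satisfying Assumption 4. A uniformly consistent estimator of LATE on $\mathcal L\cup\mathcal M$ exists if and only if there are a number $\tau^\circ$ and functions $m_0,m_1$ with $\int(m_1-m_0)\,d\nu=0$ such that*
$$\mathbb E_P(Y-\tau^\circ W|X,Z=z)=m_z(X),\qquad z=0,1,\quad\text{for all }P\in\mathcal M.\tag{4}$$
*In that case $\tau(P)=\tau^\circ$ on $\mathcal M$.*

Necessity extends to any more flexible propensity score model that contains $\mathcal L$. The proof rests on the following lemma, which excludes cancellation between the numerator and denominator.

**Lemma 2.** *Let $A,B\in\mathbb R^2$, and let $\phi_L,\phi_U,\phi_V$ be bounded $\mathbb R^2$-valued functions. For $s>0$ and $g\in\mathbb R^d$, put*
$$U(g)=\int e^{-xg}\phi_U\,d\nu,\qquad V(g)=\int e^{xg}\phi_V\,d\nu,$$
$$D(s,g)=A+\int\frac{se^{xg}}{1+se^{xg}}\,\phi_L\,d\nu,\qquad T(s,g)=B-s^{-1}U(g)-sV(g).$$
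*If $D$ and $T$ are nonzero and parallel in a neighborhood of some point $(s^\circ,0)$, then all their values lie on one line through the origin.*

*Proof.* Let $L(g)=\int e^{xg}\phi_L\,d\nu$. The functions $L,U,V$ extend to entire functions on $\mathbb C^d$. By the Riemann–Lebesgue lemma, they tend to zero along imaginary directions. By analyticity, $\det(D,T)=0$ for all $s>0$ and all real $g$.

The nonzero vector $D(s^\circ,0)$ is a convex combination of $A$ and $A+L(0)$. The substitution $(s,g)\mapsto(1/s,-g)$ preserves the form of the problem and exchanges these two vectors. We may therefore assume $A\neq0$, and choose coordinates so that $A=(0,1)'$.

It suffices to show that one of the first coordinates $D_1,T_1$ vanishes identically. The other then vanishes near $(s^\circ,0)$, and hence everywhere.

For fixed $g$ and small $s$,
$$D(s,g)=A+\sum_{j\ge1}(-1)^{j-1}s^jL(jg).$$
The coefficients of $s^{-1}$ and $s^0$ in $\det(D,T)=0$ give
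$$U_1\equiv0,\qquad B_1+L_1(g)U_2(g)\equiv0.$$
Sending $g$ to infinity along an imaginary direction gives $B_1=0$. By analyticity, either $L_1\equiv0$ or $U_2\equiv0$. In the first case $D_1\equiv0$, and we are done. So suppose $U\equiv0$. If also $B=0$, the coefficient of $s$ gives $V_1\equiv0$, and hence $T_1\equiv0$.

The remaining case has $U\equiv0$ and $B=(0,B_2)'$ with $B_2\neq0$. For each integer $j\ge1$, the coefficient of $s^{j+1}$ gives
$$\int e^{jxg}\det\big(\phi_L(x),\,e^{xg}B+V(g)\big)\,d\nu=0.\tag{5}$$
The values of $e^{xg}$ lie in a compact subset of $(0,\infty)$. On that set, polynomials without a constant term approximate every continuous function uniformly. Thus (5) holds for every real $j$.

Fix a real vector $h\ne0$, and take $g=\zeta h$ and $j=1/\zeta-1$. Then
$$B_2L_1(h)+\det\big(L((1-\zeta)h),\,V(\zeta h)\big)=0$$
for all real $\zeta\ne0$, and so for all complex $\zeta$. As $\zeta\to i\infty$, the vector $L((1-\zeta)h)$ stays bounded and $V(\zeta h)\to0$. Hence $L_1(h)=0$ for every $h\neq0$, and $D_1\equiv0$. $\blacksquare$

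*Proof of Theorem 1.* Suppose $\hat\tau$ is uniformly consistent on $\mathcal L\cup\mathcal M$. Consider an interior pooling of members of $\mathcal M$ whose propensity score is a logit. Then $\bar P\in\mathcal L$, so $\hat\tau$ converges in probability to $T^Y/T^W$ under $\bar P$.

Now apply Lemma 1 with $f_j=v_1^j-v_0^j$. For small $\delta$, the patchworks have complier share above $\kappa$, so they belong to $\mathcal M$. It follows that $\hat\tau$ also converges to $D^Y/D^W$ under $\bar P$. Therefore
$$D^Y/D^W=T^Y/T^W.\tag{6}$$

*Step 1: the pair $P^+,P^-$.* Let $G(x)=se^{xg}/(1+se^{xg})$, with $(s,g)$ in a small neighborhood of $(e/(1-e),0)$. Put weight $(G-\eta^-)/(\eta^+-\eta^-)$ on $P^+$ and the rest on $P^-$. This pooling is interior and has propensity score $G$. With $a_z=(v_z^+-v_z^-)/(\eta^+-\eta^-)$, direct calculation gives
$$D=\int\big[v_1^--v_0^-+(G-\eta^-)(a_1-a_0)\big]\,d\nu,$$
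$$\bar v_1=c_1-\frac{\eta^+\eta^-a_1}{G},\qquad \bar v_0=c_0+\frac{(1-\eta^+)(1-\eta^-)a_0}{1-G},\tag{7}$$
where the functions $c_z(x)$ do not depend on $(s,g)$.

Since $1/G=1+s^{-1}e^{-xg}$ and $1/(1-G)=1+se^{xg}$, the vectors $D$ and $T$ have the form in Lemma 2, with
$$\phi_L=a_1-a_0,\qquad \phi_U=\eta^+\eta^-a_1,\qquad \phi_V=(1-\eta^+)(1-\eta^-)a_0.$$
By (6), that lemma, and $D^W>0$, some row vector $\ell=(1,-\tau^\circ)$ satisfies $\ell D\equiv\ell T\equiv0$.

The identity $\ell T\equiv0$ gives $\ell U\equiv\ell V\equiv0$. Uniqueness of Laplace transforms then gives $\ell a_1=\ell a_0=0$ almost everywhere. Thus $m_z\equiv\ell v_z^+=\ell v_z^-$, and $\ell D=0$ says that $\int(m_1-m_0)\,d\nu=0$.

*Step 2: all other members.* Take $P\in\mathcal M$, with propensity score $\eta$, and put $h_z=\ell v_z-m_z$. Give $P$ a small weight $t$ on a measurable set $E$. Divide the remaining weight between $P^+$ and $P^-$ so that the pooled propensity score is still $G$. This pooling is interior, and
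$$\ell D=t\int_E(h_1-h_0)\,d\nu,\qquad \ell T=t\int_E\Big[\frac{\eta h_1}{G}-\frac{(1-\eta)h_0}{1-G}\Big]d\nu .$$
By (6), $\ell T=(T^W/D^W)\,\ell D$. Divide by $t$ and let $t\to0$. Write $\chi(s,g)$ for the continuous function $T^W/D^W$ from Step 1. Since $E$ is arbitrary,
$$\eta h_1(1+s^{-1}e^{-xg})-(1-\eta)h_0(1+se^{xg})=\chi(s,g)(h_1-h_0).\tag{8}$$
By continuity, (8) holds for all $(s,g)$ in the neighborhood, outside a single null set of values of $x$.

Suppose $(h_0,h_1)\ne0$ at such an $x$. The left side of (8) is then nonconstant in $(s,g)$. Hence $h_1\neq h_0$ there, and $\chi$ is a nonconstant linear combination of $1$, $s^{-1}e^{-xg}$, and $se^{xg}$. This cannot happen at two different values of $x$, because the five functions involved are linearly independent on every open set. So $h_0=h_1=0$ almost everywhere, which proves (4).

*Step 3: sufficiency.* On half of the sample, fit $\hat G$ by least squares over the compact family of logits with values in $[\varepsilon,1-\varepsilon]$. This fit is consistent in $L^2(\nu)$, uniformly on $\mathcal L$. Let $\Psi(t)$ be the average, over the other half, of
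$$\frac{Z[Y-tW-m_1(X)]}{\hat G(X)}-\frac{(1-Z)[Y-tW-m_0(X)]}{1-\hat G(X)}.$$
Uniformly on $\mathcal M$, $\Psi(\tau^\circ)=O_p(N^{-1/2})$. Uniformly on $\mathcal L$, the intercept and slope of $\Psi(t)$ converge to those of $\pi[\tau(P)-t]$. Report $\tau^\circ$ if $|\Psi(\tau^\circ)|\le N^{-1/4}$, and the root of $\Psi$ otherwise. Since $\pi\ge\kappa$, this estimator is uniformly consistent on the union. $\blacksquare$

The following example shows that the slopes of the logit are essential. Let $Y$ be binary and $\kappa<1/2$, and consider the specification
$$\rho_1=1-\frac\eta2,\qquad\rho_0=\frac{1-\eta}2,\qquad\mu_1=\frac12,\qquad\mu_0=\frac12-\frac\eta{10},$$
with $\eta$ unrestricted. It is realized by giving $Y(0)$ mean $1/2-\eta/5$ among compliers and giving all other potential outcomes mean $1/2$. Two nearby constant values of $\eta$ verify Assumption 4.

Here $\tau=\mathbb E(Z)/5$ varies over the specification, so (4) fails. Yet the unadjusted Wald estimator is uniformly consistent, because its numerator and denominator are both attenuated by the factor $\mathbb E[\eta(1-\eta)]/\mathrm{Var}(Z)$. This specification can thus be paired with a constant propensity score. By Theorem 1, it cannot be paired with the logit.

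SUW (2022) remark that no result connects the interacted IV procedure of Wooldridge (2010, Procedure 21.2) to LATE in general. Theorem 1 applies to the underlying equation,
$$\mathbb E[Y-\alpha-X\beta-W(\delta_0+X\delta_1)|X,Z]=0,\qquad\delta_1\ne0.$$
It implies $\mu_z-\tau^\circ\rho_z=\alpha+X\beta+(\delta_0+X\delta_1-\tau^\circ)\rho_z$. Starting from an interior member, we can lower $\rho_1$ slightly and restore the equation by adjusting outcomes in the cell $Z=W=1$. So (4) fails for every $\tau^\circ$. No estimator is uniformly consistent under both this equation and the logit, even if the coefficients of the equation are known.

## 4 Estimation of LATE Without First-Stage Models

We now allow any $\mathcal Y$ in Assumption 3. Fix an integer $r>2d$ and a constant $H>0$. Call a function *smooth* if its partial derivatives of orders $1,\dots,r$ are continuous and bounded by $H$. Define
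$$\mathcal R=\{P\in\mathcal P:\ m_z\equiv\mu_z-\tau(P)\rho_z\text{ is smooth for }z=0,1\}.$$

Every specification permitted by Theorem 1 lies in $\mathcal R$ if its functions $m_z$ are smooth. For large $H$, the class contains the four regression models of SUW (2022) with linear indexes and bounded coefficients. It also contains the linear IV model with bounded coefficients and an arbitrary first stage. Put
$$b=1-2\varepsilon,\qquad \kappa^*=\frac{b(1-\varepsilon)}{(b+\sqrt\varepsilon)^2}.$$

**Theorem 2 (Threshold for LATE).** *Under Assumptions 1–3, with $r>2d$, the following hold.*

*(i) If $\kappa>\kappa^*$, the procedure below satisfies $\hat\tau-\tau(P)=O_p(N^{-1/2})$ uniformly on $\mathcal L\cup\mathcal R$. Moreover, for all $\kappa$ in a right neighborhood of $\kappa^*$,*
$$\frac{c}{\kappa-\kappa^*}\le\liminf_N\sqrt N\,e_N(\mathcal R)\le\limsup_N\sqrt N\,e_N(\mathcal L\cup\mathcal R)\le\frac{C}{\kappa-\kappa^*},$$
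*where $c,C>0$ do not depend on $\kappa$.*

*(ii) If $\kappa=\kappa^*$, then $\sqrt N\,e_N(\mathcal R)\to\infty$.*

*(iii) If $\kappa<\kappa^*$, then $\inf_Ne_N(\mathcal R)>0$.*

The threshold does not depend on $d$, $r$, $H$, or $\nu$. Table 1 gives some values.

**Table 1: Complier Share Needed to Drop Both First-Stage Models**

| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| $\kappa^*$ | 0.832 | 0.677 | 0.578 | 0.375 | 0.173 |

Let $\mathcal R_z$ be the subset of $\mathcal R$ on which $\rho_z$ is also smooth. Under one-sided noncompliance $\rho_0=0$, so every such member of $\mathcal R$ lies in $\mathcal R_0$.

**Theorem 3 (One First-Stage Model Suffices).** *Under Assumptions 1–3, with $r>2d$ and any $\kappa>0$, the same procedure satisfies $\hat\tau-\tau(P)=O_p(N^{-1/2})$ uniformly on $\mathcal L\cup\mathcal R_0\cup\mathcal R_1$.*

### 4.1 The First Stage Within a Stratum

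The constant $\kappa^*$ comes from a bound on how much of the first stage can be hidden by variation in $\eta$ within a stratum. The bound is in the spirit of the sensitivity inequalities of Cornfield et al. (1959) and Ding and VanderWeele (2016). We need it to be linear in the complier share so that it can be averaged over strata.

**Lemma 3.** *Let $P\in\mathcal P$ and $\nu(\mathcal S)>0$, and let $\pi_c$ be the share of compliers given $X\in\mathcal S$. Then*
$$f\equiv\mathbb E(W|Z=1,X\in\mathcal S)-\mathbb E(W|Z=0,X\in\mathcal S)\ \ge\ b\Big(\frac{\pi_c}{\kappa^*}-1\Big).\tag{9}$$

*Proof.* Within $\mathcal S$, let $\pi_a,\pi_n,\pi_c$ be the shares of always-takers, never-takers, and compliers. Let $\eta_a,\eta_n,\eta_c$ be their probabilities of $Z=1$. By Assumptions 1 and 2, these lie in $[\varepsilon,1-\varepsilon]$. With $e=\pi_a\eta_a+\pi_n\eta_n+\pi_c\eta_c$,
$$f=1-\frac{\pi_n\eta_n}{e}-\frac{\pi_a(1-\eta_a)}{1-e}.$$

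This expression is nonincreasing in $\eta_n$, nondecreasing in $\eta_a$, and concave in $\eta_c$. It therefore suffices to take $\eta_n=1-\varepsilon$, $\eta_a=\varepsilon$, and $\eta_c\in\{\varepsilon,1-\varepsilon\}$. Replacing $(Z,W)$ by $(1-Z,1-W)$ preserves $f$ and $\pi_c$, so we may take $\eta_c=\varepsilon$.

Then $e=\varepsilon+b\pi_n$. For fixed $\pi_n$, both sides of (9) are affine in $\pi_c\in[0,1-\pi_n]$, so we need only check the endpoints.

If $\pi_c=0$, then
$$f=1-\frac{1-\varepsilon}{b}\Big(2-\frac{\varepsilon}{e(1-e)}\Big)\ge1-2(1-\varepsilon)=-b.$$
If $\pi_a=0$, then $f=\pi_c\varepsilon/e\ge0$, which rearranges to $\pi_c=(1-\varepsilon)f/(\varepsilon+bf)$. Consequently,
$$f+b-\frac{b\pi_c}{\kappa^*}=\frac{b(f-\sqrt\varepsilon)^2}{\varepsilon+bf}\ge0.\qquad\blacksquare$$

With $\eta_a=\eta_c=\varepsilon$ and $\eta_n=1-\varepsilon$, equality holds for two compositions $(\pi_a,\pi_n,\pi_c)$:
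$$\lambda^{\rm I}=(0,\,1-\bar\pi,\,\bar\pi),\quad \bar\pi=\frac{1-\varepsilon}{b+\sqrt\varepsilon},\qquad\text{and}\qquad\lambda^{\rm II}=(\tfrac12,\tfrac12,0).\tag{10}$$
They give $f=\sqrt\varepsilon$ and $f=-b$, respectively.

### 4.2 The Estimator

Choose $a$ with $1/(2r)<a<1/(4d)$, and let $k=\lceil N^a\rceil$ and $q=\lceil\log N\rceil$. Divide $[0,1]^d$ into $K=k^d$ equal cubes, called *blocks*. Divide each block into $q^d$ equal cubes, called *strata*. Note that $K=o(N^{1/4})$ and $k^{-r}=o(N^{-1/2})$.

Let $\mathcal V$ be the space of functions that are polynomials of degree less than $r$ on each block. Let $\psi(x)$ be a basis of $\mathcal V$, orthonormal under Lebesgue measure, obtained by rescaling one fixed basis to each block. Write $I_z=1\{Z=z\}$. Split the sample into three parts of size $\lfloor N/3\rfloor$, and let $\mathbb E_2$ and $\mathbb E_3$ denote averages over the second and third parts.

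**Procedure.**

1. In the first part, compute the fraction of units with $Z=z$ in each stratum. Replace it by $\varepsilon$ if it is smaller than $\varepsilon$ or undefined. Let $\hat w_z(x)$ be its reciprocal in the stratum containing $x$.

2. In the second part, let $\hat\Sigma_z=\mathbb E_2(I_z\psi\psi')$. For each response $S\in\{Y,W\}$ and each starting weight $w\in\{0,\hat w\}$, compute
$$\hat f_z=\psi'\hat\Sigma_z^{-1}\mathbb E_2(I_z\psi S),\qquad \hat\alpha_z=w_z+\psi'\hat\Sigma_z^{-1}\mathbb E_2[\psi(1-I_zw_z)].$$

3. In the third part, compute
$$\hat A_w(S)=\sum_{z=0}^1(2z-1)\,\mathbb E_3\big[\hat f_z(X)+I_z\hat\alpha_z(X)\{S-\hat f_z(X)\}\big].$$

4. Choose $w=0$ if $\hat A_0(W)\ge\hat A_{\hat w}(W)/2$, and $w=\hat w$ otherwise. Report $\hat\tau=\hat A_w(Y)/\hat A_w(W)$, or zero if an inverse or the ratio is undefined. $\square$

The choice $w=0$ gives a series estimator that works under the logit. Without the logit, we have no lower bound on its denominator, and the stratum weights supply one. The product form of the bias in (11) below is standard for least squares projections (Robins et al., 2007; Newey and Robins, 2018; Han and Ding, 2026).

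*Proof of Theorem 3 and of the upper bounds in Theorem 2.* All order symbols are uniform in $P$, and no constant depends on $\kappa$. Let $\langle f,g\rangle_z=\int p_zfg\,d\nu$, and let $\Pi_z$ be the corresponding orthogonal projection onto $\mathcal V$.

We have $\|\psi(x)\|^2\le CK$, and the eigenvalues of $\Sigma_z=\mathbb E(I_z\psi\psi')$ lie between two positive constants. Also, $\|\Pi_zf\|_\infty\le C\|f\|_\infty$. This holds because $\Pi_z$ acts block by block and all norms on polynomials of fixed degree are equivalent.

*Step 1: an expansion.* Condition on the first part of the sample, so that $w_z$ is a fixed function bounded by $1/\varepsilon$. Let $S$ be any response with $|S|\le2$, and let $f_z=\mathbb E(S|X,Z=z)$. Put $\alpha_z=w_z+\Pi_z(1/p_z-w_z)$.

By Chebyshev's inequality, $\|\hat\Sigma_z-\Sigma_z\|=O_p(K/\sqrt N)$, and the two vector averages in step 2 of the procedure have errors $O_p(\sqrt{K/N})$. The population coefficient vectors are bounded in norm. Therefore $\hat\alpha_z-\alpha_z$ and $\hat f_z-\Pi_zf_z$ are $O_p(K/\sqrt N)=o_p(N^{-1/4})$ in $L^2(\nu)$. In the supremum norm they are $O_p(K^{3/2}/\sqrt N)=o_p(1)$.

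Given the first two parts, the average for group $z$ in step 3 has mean
$$\int f_z\,d\nu-\langle1/p_z-\hat\alpha_z,\ f_z-\hat f_z\rangle_z.$$
Decompose each argument into its components in $\mathcal V^\perp$ and $\mathcal V$. The inner product becomes
$$\big\langle(I-\Pi_z)(1/p_z-w_z),(I-\Pi_z)f_z\big\rangle_z+\big\langle\alpha_z-\hat\alpha_z,\Pi_zf_z-\hat f_z\big\rangle_z.$$
The second term is $o_p(N^{-1/2})$. Hence
$$\hat A_w(S)=\int(f_1-f_0)\,d\nu-\sum_z(2z-1)\big\langle(I-\Pi_z)(1/p_z-w_z),(I-\Pi_z)f_z\big\rangle_z+\xi_N+o_p(N^{-1/2}).\tag{11}$$
Here $\xi_N$ has conditional mean zero, and its conditional variance is at most $C/N$ with probability tending to one.

*Step 2: the numerator.* By linearity,
$$\hat\tau-\tau=\hat A_w(Y-\tau W)/\hat A_w(W).$$
For $S=Y-\tau W$, the first term of (11) is zero. On $\mathcal R$, Taylor's theorem gives $\|(I-\Pi_z)m_z\|_z=O(k^{-r})$. On $\mathcal L$, it gives $\|(I-\Pi_z)(1/p_z)\|_z=O(k^{-r})$. Thus
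$$\hat A_w(Y-\tau W)=\xi_N+o_p(N^{-1/2})\tag{12}$$
on $\mathcal R$ for both choices of $w$, and on $\mathcal L$ for $w=0$. On $\mathcal L$, (11) also gives $\hat A_0(W)=\pi+o_p(1)$.

*Step 3: the denominator with stratum weights.* On each stratum $\mathcal S$, let $\bar w_z=1/\mathbb P(Z=z|X\in\mathcal S)$. Each stratum has probability at least a constant times $(kq)^{-d}$, and $(kq)^d\sqrt{\log N/N}\to0$. Hoeffding's inequality and a union bound therefore give $\|\hat w_z-\bar w_z\|_\infty=o_p(1)$. By (11),
$$\hat A_{\hat w}(W)=\sum_z(2z-1)\big[\langle\bar w_z,\rho_z\rangle_z+\langle1/p_z-\bar w_z,\Pi_z\rho_z\rangle_z\big]+o_p(1).$$

The bounded function $1/p_z-\bar w_z$ is orthogonal to every stratum indicator. The function $\Pi_z\rho_z$ is a bounded polynomial of fixed degree on each block, so it varies by $O(1/q)$ within a stratum. The second inner product is therefore $O(1/q)$. Throughout $\mathcal P$, we obtain $\hat A_{\hat w}(W)=F_N+o_p(1)$, where
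$$F_N=\sum_{\mathcal S}\nu(\mathcal S)\big[\mathbb E(W|Z=1,X\in\mathcal S)-\mathbb E(W|Z=0,X\in\mathcal S)\big].$$

*Step 4: conclusion.* On $\mathcal L$, the propensity score is uniformly Lipschitz, so $F_N=\pi+o(1)$. The procedure then chooses $w=0$ with probability tending to one, and its denominator is at least $\kappa-o_p(1)$.

On $\mathcal R$, Lemma 3 gives $F_N\ge b(\kappa-\kappa^*)/\kappa^*$. On $\mathcal R_0$, writing $\rho_1=\rho_0+(\rho_1-\rho_0)$ shows that
$$\mathbb E(W|Z=1,X\in\mathcal S)\ge\inf_{\mathcal S}\rho_0+\varepsilon\pi_c,\qquad \mathbb E(W|Z=0,X\in\mathcal S)\le\sup_{\mathcal S}\rho_0 .$$
Hence $F_N\ge\varepsilon\kappa-o(1)$ on $\mathcal R_0$, and by symmetry on $\mathcal R_1$.

Whenever $\hat A_{\hat w}(W)>0$, the chosen denominator is at least $\hat A_{\hat w}(W)/2$. These bounds, (12), and Chebyshev's inequality prove the claims. $\blacksquare$

### 4.3 The Lower Bound

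We combine the two extremal compositions in (10), placing them in different regions of the covariate space.

*Proof of the lower bounds in Theorem 2.* Fix $F\in[0,\sqrt\varepsilon)$ such that
$$\kappa<\kappa^*(1+F/b).\tag{13}$$

*Step 1: the instrument and the treatment.* For small $u>0$, define three components $j\in\{a,n,c\}$ by the constants
$$(\eta^j,\rho_0^j,\rho_1^j)=(\varepsilon,\,1-2u,\,1-u),\quad(1-\varepsilon,\,0,\,u),\quad(\varepsilon,\,0,\,1-u),$$
respectively. They consist mainly of always-takers, never-takers, and compliers. Each has $\rho_1^j-\rho_0^j\ge u$ and $1-\rho_z^j\ge u$.

For $x^\circ\in[0,1]$, pool them with the weights
$$\lambda(x)=\omega(x)\lambda^{\rm I}+[1-\omega(x)]\lambda^{\rm II},\qquad\omega(x)=\Lambda\big((x^\circ-x_1)/u\big).$$
The pooled first-stage regressions,
$$\bar\rho_z(x)=\frac{\sum_j\lambda_j(x)p_z^j\rho_z^j}{\sum_j\lambda_j(x)p_z^j},$$
are infinitely differentiable.

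Let $\theta=\nu(x_1<x^\circ)$. As $u\to0$, uniformly in $x^\circ$,
$$\int(\bar\rho_1-\bar\rho_0)\,d\nu\to\theta\sqrt\varepsilon-(1-\theta)b,\qquad D^W\to\theta\bar\pi .$$
The first limit runs from $-b$ to $\sqrt\varepsilon$. When it equals $F$, the second equals $\kappa^*(1+F/b)$. By the intermediate value theorem and (13), we can fix $u$ and $x^\circ$ so that
$$\int(\bar\rho_1-\bar\rho_0)\,d\nu=F,\qquad D^W>\kappa.\tag{14}$$

*Step 2: the outcome.* For $t\ge0$, complete component $j$ to a distribution $P_t^j$ with binary $Y$ by setting
$$P^j_t(Y=1|X=x,Z=z,W=w)=\frac12+ztF+(1-w)\,t\,\frac{\rho_z^j-\bar\rho_z(x)}{1-\rho_z^j}.\tag{15}$$
At $t=0$, the inequalities (2) hold with slack at least $u/2$. So there is $t_0>0$ such that, for $0\le t\le t_0$, (15) defines probabilities and (2) holds. Every patchwork of the $P_t^j$ then satisfies Assumption 1.

By (15),
$$\mu_z^j(x)-t\rho_z^j=\tfrac12+ztF-t\bar\rho_z(x)\equiv m_z(x),$$
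which does not depend on $j$. By (14), $\int(m_1-m_0)\,d\nu=0$. Hence every patchwork has LATE exactly $t$. After reducing $t_0$, the functions $m_z$ are smooth. Every patchwork with complier share at least $\kappa$ therefore belongs to $\mathcal R$.

*Step 3: the pooled distributions.* The last term in (15) averages to zero under pooling, by the definition of $\bar\rho_z$. Thus the distribution of $(X,Z,W)$ under $\bar P_t$ does not depend on $t$, and
$$\bar P_t(Y=1|X,Z,W)=\tfrac12+ZtF.$$
The Kullback–Leibler divergence of $\bar P_t$ from $\bar P_0$ is at most $4t^2F^2$. By Pinsker's inequality, the total variation distance between $\bar P_t^N$ and $\bar P_0^N$ is at most $\sqrt{2N}\,tF$.

Suppose that $\sup_{P\in\mathcal R}P^N(|\hat\tau-\tau(P)|>t/3)\le1/4$. Lemma 1, with $f_j=\rho_1^j-\rho_0^j$ and $\delta=D^W-\kappa$, gives
$$\bar P_0^N(\hat\tau>t/2)\le\tfrac14,\qquad\bar P_t^N(\hat\tau\le t/2)\le\tfrac14 .$$
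The total variation distance is then at least $1/2$. This is impossible if $tF\le1/(3\sqrt N)$. We conclude that
$$e_N(\mathcal R)\ge\min\Big\{\frac{t_0}{3},\ \frac1{9F\sqrt N}\Big\},\tag{16}$$
where $t_0$ does not depend on $N$ and the second entry is infinite if $F=0$.

*Step 4: the three cases.* If $\kappa<\kappa^*$, then (13) allows $F=0$, which proves (iii). If $\kappa=\kappa^*$, it allows every small $F>0$, which proves (ii). If $\kappa^*<\kappa<\bar\pi$, we may let $F$ decrease to $b(\kappa-\kappa^*)/\kappa^*$. This gives the lower bound in (i) with $c=\kappa^*/(9b)$. $\blacksquare$

The failure in (iii) does not come from the size of the smoothness class. The proof uses only two candidates for $(\tau,m_0,m_1)$. Both are analytic, neither depends on $N$, and both may be revealed to the researcher.

## 5 LATT and Its Comparison with ATT

Now restrict $\mathcal P$ and $\mathcal L$ to one-sided noncompliance, so that $\rho_0=0$. The local average treatment effect on the treated (LATT) then coincides with the average treatment effect on the treated (ATT). By SUW (2022, Theorem 2), it equals $\mathbb E[Y-\mu_0(X)]/\mathbb E(W)$. Their DR LATT estimator pairs the propensity score with a model for $\mu_0$, and that model cannot be weakened.

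**Theorem 4 (Converse for LATT).** *Assume one-sided noncompliance and finite $\mathcal Y$, and let $\mathcal M$ be a specification satisfying Assumption 4. A uniformly consistent estimator of LATT on $\mathcal L\cup\mathcal M$ exists if and only if all members of $\mathcal M$ have the same $\mu_0$.*

*Proof.* The means $\mathbb E(Y)$ and $\mathbb E(W)$ are linear under pooling. The argument for (6) therefore gives
$$\int\sum_j\lambda_j\mu_0^j\,d\nu=\int\bar\mu_0\,d\nu$$
for every interior pooling with a logit propensity score.

For the pair $P^+,P^-$, this identity extends analytically to all $(s,g)$. Its left side is bounded. By (7), its right side is a constant plus $sV^Y(g)$. Thus $V^Y\equiv0$, and $\mu_0^+=\mu_0^-$.

For any other member, let $h=\mu_0-\mu_0^+$. The pooling in Step 2 of the proof of Theorem 1 gives $h=(1-\eta)h/(1-G)$ almost everywhere. Using two different constant values of $G$ shows that $h=0$.

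Conversely, suppose $\mu_0=m$ on $\mathcal M$, and take $\hat G$ as in Step 3 of that proof. On the second half of the sample, divide the average of
$$Y-m(X)-\frac{(1-Z)[Y-m(X)]}{1-\hat G(X)}$$
by the average of $W$. The numerator is uniformly consistent for $\mathbb E[Y-\mu_0(X)]$ on both $\mathcal L$ and $\mathcal M$, and $\mathbb E(W)\ge\varepsilon\kappa$. $\blacksquare$

The Hausman test of SUW (2022) compares DR LATT with a DR estimator of ATT that uses the treatment propensity score. Under the null of unconfoundedness, one might hope for an estimator that is valid whenever either propensity score is modeled correctly. An example shows that this is impossible when $\varepsilon\le3/8$ and $\kappa\le1/4$.

In each row of Table 2, the covariates are independent of everything else. The potential outcomes are binary and independent of $(Z,W(1))$, with $\mathbb E[Y(1)]=1/2$. Every patchwork of these rows has a valid instrument and an unconfounded treatment.

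**Table 2: Two Pairs with the Same Pooled Distribution**

| Pair | $\mathbb P(Z=0)$ | $\mathbb P(Z=1,W=0)$ | $\mathbb P(W=1)$ | $\mathbb E[Y(0)]$ |
|---|---|---|---|---|
| A | 1/2 | 3/8 | 1/8 | 7/8 |
| A | 1/2 | 1/8 | 3/8 | 1/8 |
| B | 3/8 | 3/8 | 1/4 | 13/16 |
| B | 5/8 | 1/8 | 1/4 | 5/16 |

Patchworks of pair A have a constant instrument propensity score, and those of pair B have a constant treatment propensity score. With equal weights, both pairs pool to the same $\bar P$. Its cell probabilities are $(1/2,1/4,1/4)$, and its outcome means are $(1/2,11/16,1/2)$.

The patchworks in Lemma 1 can be taken to have ATT arbitrarily close to $3/16$ for pair A and to $-1/16$ for pair B. One of the events $\{\hat\tau\le1/16\}$ and $\{\hat\tau>1/16\}$ has probability at least $1/2$ under $\bar P^N$. So, for every estimator and every $N$, the worst-case probability of an error above $1/9$ is at least $1/2$.

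## 6 Conclusion

We have studied how far the regression half of doubly robust LATE estimation can be weakened under uniform consistency. For finitely supported outcomes, a specification that satisfies Assumption 4 can accompany the logit only if it determines the two regressions of $Y-\tau W$. When these regressions are smooth, they support $\sqrt N$ estimation on their own exactly when the guaranteed complier share exceeds $\kappa^*$. Adding one smooth first-stage regression is enough for any positive share.

The lower bounds concern the worst case, and the distributions that attain them have rapidly varying propensity scores and first stages. Our estimator establishes attainability, and we do not claim that it is efficient. We have not determined the minimax rate at $\kappa=\kappa^*$ or the least smoothness needed above the threshold.
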